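\documentclass{article}
\usepackage[a4paper, margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{\textsc{Maximum mean discrepancies of Farey sequences via the trapezoidal rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Karvonen and Zhigljavsky showed that, for a large class of kernels, the Riemann hypothesis is equivalent to a rate of decay of the maximum mean discrepancies of Farey sequences. We give a short real-variable proof that compares these discrepancies directly with the Mertens function and does not use the theorems of Franel, Mikolás and Yoshimoto.
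\end{abstract}

\section{Introduction}

Let $K$ be a positive-semidefinite kernel on $[0,1]$ with reproducing kernel Hilbert space (RKHS) $H$. The \emph{maximum mean discrepancy} (MMD) of points $X=(x_1,\ldots,x_N)$ from the uniform measure is the worst-case integration error
\begin{equation*}
\MMD(X)=\sup_{\lVert f\rVert_H\le1}\bigg\lvert \frac1N\sum_{i=1}^N f(x_i)-\int_0^1 f(x)\dif x\bigg\rvert .
\end{equation*}
We take for $X$ the \emph{Farey sequence} $F_n=(a_{i,n})_{i=1}^N$, which lists the reduced fractions $p/q$ with $0\le p\le q\le n$. Its length satisfies $N\sim 3n^2/\pi^2$~\cite[\S\,18.5]{HW}.

Let $\mu$ be the Möbius function and $M(x)=\sum_{k\le x}\mu(k)$ the Mertens function. Littlewood's criterion (\cite{Littlewood}; see \cite[Thm.~14.25(C)]{Titchmarsh}) says that the Riemann hypothesis (RH) holds if and only if
\begin{equation}\label{Eq:Littlewood}
M(x)=O(x^{1/2+\varepsilon})\qquad\text{for every}\qquad\varepsilon>0 .
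\end{equation}
The criteria for the RH in terms of Farey sequences descend from this one. Franel~\cite{Franel} characterised the RH by the size of $\sum_i(i/N-a_{i,n})^2$. Mikolás~\cite{Mikolas}, Kanemitsu and Yoshimoto~\cite{KY} and Yoshimoto~\cite{Yoshimoto} characterised it by the integration error of a single suitable function. Karvonen and Zhigljavsky~\cite{KZ} combined results of the two kinds to characterise it by the MMD.

This note derives their theorem directly from Littlewood's criterion. The integration error of $F_n$ is a combination of errors of trapezoidal rules, with values of $M$ as coefficients. For $x^2$ the trapezoidal error is exactly proportional to the square of the step, and Möbius inversion recovers $M$. Our main observation is that for every $x^\beta$ with $3/2\le\beta\le5$ the proportionality holds, at all steps, with relative error at most $1/9$. The inversion tolerates this error because $\zeta(3/2)^2<9$.

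\section{Results and remarks}\label{Sec:Results}

As usual, the Sobolev space $W^{1,2}([0,1])$ is regarded as the space of absolutely continuous functions with square-integrable derivative. Proofs are deferred to Section~\ref{Sec:Proofs}.

\begin{theorem}\label{Thm:Main}
Assume that the RKHS $H$ of a positive-semidefinite kernel on $[0,1]$ has the following properties:
\begin{enumerate}
\item[(a)] $H\subseteq W^{1,2}([0,1])$;
\item[(b)] $f_\beta(x)=a+bx+x^\beta$ belongs to $H$ for some $a,b\in\mathbb R$ and $\beta\in[3/2,5]$.
\end{enumerate}
Then the RH holds if and only if
\begin{equation}\label{Eq:Rate}
\MMD(F_n)=O(n^{-3/2+\varepsilon})=O(N^{-3/4+\varepsilon})\qquad\text{for every}\qquad\varepsilon>0 .
\end{equation}
\end{theorem}

The main theorem of~\cite{KZ} is this statement for $\beta\in[2,\gamma]\cup\{4,5\}$, where $\gamma\approx3.405$. It applies, for example, to Matérn kernels of order at least $1/2$. We obtain Theorem~\ref{Thm:Main} from an unconditional comparison in which there is no loss of $\varepsilon$.

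\begin{proposition}\label{Prop:Main}
Let $\theta\in(1/2,1]$.
\begin{enumerate}
\item[(i)] Under assumption~(a), $M(x)=O(x^\theta)$ implies $N\cdot\MMD(F_n)=O(n^\theta)$.
\item[(ii)] Under assumption~(b), $N\cdot\MMD(F_n)=O(n^\theta)$ implies $M(x)=O(x^\theta)$.
\end{enumerate}
\end{proposition}

\begin{remark}
In~\cite{KZ} the rate is deduced from the RH by computing the MMD for the kernel $1+\min\{x,y\}$, applying Franel's theorem and passing to other kernels by an inclusion of RKHSs. For the converse, the equivalence between the RH and the rate for the single function $x^\beta$ is quoted from \cite[Thm.~5]{Mikolas} and \cite[pp.~302--3]{Yoshimoto}. That equivalence is the case $K(x,y)=(xy)^\beta$ of the theorem itself, and here it is proved. The argument treats all exponents at once and uses no complex analysis beyond what is contained in Littlewood's criterion.
\end{remark}

\begin{remark}
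The difficult half of Littlewood's criterion cannot be avoided. Indeed, $\sum_{i}\cos(2\pi a_{i,n})=1+M(n)$, so Theorem~\ref{Thm:Main} for $H=W^{1,2}([0,1])$ already asserts that the RH implies Equation~\eqref{Eq:Littlewood}.
\end{remark}

\begin{remark}
Several ingredients are borrowed. Equation~\eqref{Eq:Farey} below is the trapezoidal form of a classical identity~\cite[Lem.~2]{Mikolas}. Part~(i) follows Codecà and Perelli~\cite{CP} in expressing the errors of Riemann sums through the Fourier coefficients of $f'$; see also \cite[Cor.~2.7]{Weber}. A pair of Möbius-inverse sums, which is all that part~(ii) needs when $\beta=2$, is used by Lupercio and Shkolnikov~\cite{LS}. The idea of treating a general function as an Euler--Maclaurin perturbation of a quadratic goes back to Mikolás and is developed in~\cite{KY,Yoshimoto}, in the language of zeros of Dirichlet series. What we add is the bracketing in Lemma~\ref{Lemma:Power} and the absorption argument that uses it. Our account of~\cite{CP,KY,Mikolas,Yoshimoto} is second-hand and relies mainly on~\cite{KZ,Weber}, so we claim no priority for the wider range of $\beta$.
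\end{remark}

\section{Proofs}\label{Sec:Proofs}

We first estimate errors of trapezoidal rules and then transfer the estimates to Farey sequences.

\subsection{Trapezoidal errors}

For $d\in\mathbb N$, call the intervals $[(j-1)/d,j/d]$ with $1\le j\le d$ \emph{cells}, and write $\{t\}$ for the fractional part of $t$. For absolutely continuous $f$ put
\begin{equation}\label{Eq:T}
T_d(f)=\frac{f(0)+f(1)}2+\sum_{j=1}^{d-1}f\Big(\frac jd\Big)-d\int_0^1f
=\int_0^1\Big(\{dx\}-\frac12\Big)f'(x)\dif x .
\end{equation}
The second equality is integration by parts on each cell. Thus $T_d(f)$ is $d$ times the error of the trapezoidal rule with step $1/d$, and it vanishes when $f$ is affine.

\begin{lemma}\label{Lemma:Sobolev}
If $f\in W^{1,2}([0,1])$ and $\theta\in(1/2,1]$, then
\begin{equation*}
\sum_{d=1}^\infty\frac{\lvert T_d(f)\rvert}{d^\theta}\le\zeta(2\theta)^2\,\lVert f'\rVert_{L^2}.
\end{equation*}
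\end{lemma}

\begin{proof}
Let $s_k=\int_0^1f'(x)\sin(2\pi kx)\dif x$. Inserting the $L^2$-convergent series $\{dx\}-\frac12=-\sum_{m\ge1}\sin(2\pi mdx)/(\pi m)$ in Equation~\eqref{Eq:T} gives $\lvert T_d(f)\rvert\le\sum_{m}\lvert s_{md}\rvert/m^\theta$. Hence, with $\tau(k)$ the number of divisors of $k$, the Cauchy--Schwarz and Bessel inequalities yield
\begin{equation*}
\sum_{d}\frac{\lvert T_d(f)\rvert}{d^\theta}\le\sum_{k}\frac{\tau(k)}{k^\theta}\lvert s_k\rvert\le\bigg(\sum_k\frac{\tau(k)^2}{k^{2\theta}}\bigg)^{1/2}\lVert f'\rVert_{L^2}.
\end{equation*}
The last sum equals $\sum_{m,d}\tau(md)(md)^{-2\theta}$. Since $\tau(md)\le\tau(m)\tau(d)$, it is at most $(\sum_m\tau(m)m^{-2\theta})^2=\zeta(2\theta)^4$.
\end{proof}

\begin{lemma}\label{Lemma:Power}
Let $f(x)=x^\beta$ with $\beta\in[3/2,5]$. There is $c>0$ such that
\begin{equation*}
\lvert d\,T_d(f)-c\rvert\le\frac c9\qquad\text{for every}\qquad d\in\mathbb N .
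\end{equation*}
\end{lemma}

\begin{proof}
Let $w_d(x)=\{dx\}(1-\{dx\})/d$. In the interior of a cell $[u,v]$ we have
\begin{equation*}
\frac1{w_d(x)}=\frac1{x-u}+\frac1{v-x}\ge\frac1x+\frac1{1-x}=\frac1{w_1(x)},
\end{equation*}
so that $0\le w_d\le w_1$. There we also have $w_d'=1-2\{dx\}$ and $(w_d^2)''=2-12d\,w_d$, while $w_d$, $w_d^2$ and $(w_d^2)'$ vanish at $u$ and $v$. Integrating by parts once in Equation~\eqref{Eq:T}, and then twice more, we get
\begin{equation*}
24\,d\,T_d(f)=\int_0^1 12d\,w_d\,f''=\int_0^1\big(2-(w_d^2)''\big)f''=2\beta-\int_0^1w_d^2\,f^{(4)} .
\end{equation*}
These steps are valid at the origin, where the boundary terms are $O(x^{\beta-1})$ and the integrands are $O(x^{\beta-2})$.

As $f^{(4)}$ does not change sign, the last integral lies between $0$ and its value for $d=1$. Therefore every $d\,T_d(f)$ lies between the two positive numbers
\begin{equation*}
p=\frac\beta{12}\qquad\text{and}\qquad q=T_1(f)=\frac{\beta-1}{2(\beta+1)} .
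\end{equation*}
They satisfy
\begin{equation*}
5q-4p=\frac{(2\beta-3)(5-\beta)}{6(\beta+1)}\ge0\qquad\text{and}\qquad 5p-4q=\frac{5(\beta-2)^2+\beta+4}{12(\beta+1)}>0,
\end{equation*}
which means that $9\lvert p-q\rvert\le p+q$. Take $c=(p+q)/2$.
\end{proof}

\subsection{Proofs of Proposition~\ref{Prop:Main} and Theorem~\ref{Thm:Main}}

Both parts of the proposition rest on the identity
\begin{equation}\label{Eq:Farey}
\sum_{i=1}^Nf(a_{i,n})-N\int_0^1f=T_1(f)+\sum_{d\le n}T_d(f)\,M(n/d).
\end{equation}
To verify it, subtract a constant from $f$ so that $\int_0^1f=0$; this changes neither side. Let $P_1=T_1(f)=(f(0)+f(1))/2$ and, for $q\ge2$, let $P_q$ be the sum of $f$ over the reduced fractions in $(0,1)$ with denominator $q$. Reducing the fractions $j/d$ gives $T_d(f)=\sum_{q\mid d}P_q$, and so $P_q=\sum_{d\mid q}\mu(q/d)T_d(f)$ by Möbius inversion. The left side of Equation~\eqref{Eq:Farey} is $P_1+\sum_{q\le n}P_q$, and substituting for $P_q$ gives the right side.

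\begin{proof}[Proof of Proposition~\ref{Prop:Main}]
(i) The map $f\mapsto f'$ from $H$ to $L^2([0,1])$ has closed graph. Indeed, convergence in an RKHS implies pointwise convergence, so if $f_k\to f$ in $H$ and $f_k'\to g$ in $L^2$, then $f(x)-f(0)=\int_0^xg$. Hence $\lVert f'\rVert_{L^2}$ is bounded on the unit ball of $H$. If $\lvert M(x)\rvert\le Cx^\theta$ for $x\ge1$, then by Lemma~\ref{Lemma:Sobolev} the right side of Equation~\eqref{Eq:Farey} is at most
\begin{equation*}
(1+Cn^\theta)\,\zeta(2\theta)^2\,\lVert f'\rVert_{L^2}
\end{equation*}
in absolute value. Taking the supremum over the unit ball proves~(i).

(ii) For real $x\ge1$ define
\begin{equation*}
E(x)=\sum_{d\le x}T_d(f_\beta)\,M(x/d)\qquad\text{and}\qquad A(x)=\sum_{d\le x}\frac1d\,M(x/d).
\end{equation*}
Equation~\eqref{Eq:Farey} gives $\lvert T_1(f_\beta)+E(n)\rvert\le\lVert f_\beta\rVert_H\,N\cdot\MMD(F_n)=O(n^\theta)$. Since $E(x)=E(\lfloor x\rfloor)$, there is $C$ such that $\lvert E(x)\rvert\le Cx^\theta$ for all $x\ge1$. Fix $Y\ge1$ and put
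\begin{equation*}
B=\sup_{1\le x\le Y}\frac{\lvert M(x)\rvert}{x^\theta}<\infty\qquad\text{and}\qquad Z=\sum_{d=1}^\infty\frac1{d^{1+\theta}}<1+\int_1^\infty\frac{\mathrm{d}t}{t^{3/2}}=3 .
\end{equation*}
Because $T_d$ annihilates $a+bx$, Lemma~\ref{Lemma:Power} gives $\lvert 1/d-T_d(f_\beta)/c\rvert\le1/(9d)$. Thus, for $1\le x\le Y$,
\begin{equation}\label{Eq:A}
\lvert A(x)\rvert\le\frac{\lvert E(x)\rvert}c+\sum_{d\le x}\frac{\lvert M(x/d)\rvert}{9d}\le\Big(\frac Cc+\frac{ZB}9\Big)x^\theta .
\end{equation}
On the other hand,
\begin{equation*}
\sum_{k\le x}\frac{\mu(k)}k\,A(x/k)=\sum_{m\le x}\frac{M(x/m)}m\sum_{k\mid m}\mu(k)=M(x).
\end{equation*}
Bounding each $A(x/k)$ by Equation~\eqref{Eq:A} yields
\begin{equation*}
B\le\frac{ZC}c+\frac{Z^2}9\,B .
\end{equation*}
Since $Z^2<9$, this bounds $B$ independently of $Y$. Hence $M(x)=O(x^\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
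It suffices to consider $\varepsilon\in(0,1/2]$. Since $N\sim3n^2/\pi^2$, Proposition~\ref{Prop:Main} with $\theta=1/2+\varepsilon$ shows that Equation~\eqref{Eq:Rate} is equivalent to Equation~\eqref{Eq:Littlewood}, and hence to the RH.
\end{proof}

\end{document}
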